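\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bfq}{\mathbf{q}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A short proof of detailed balance for the generalized discontinuous
Hamilton Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof that the generalized discontinuous
Hamilton Monte Carlo (DHMC) of Li, Luo and Luo [arXiv:2505.10108] satisfies
detailed balance, for fixed and for random evolution times. The original proof
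computes the transition kernel over a short time for three types of
trajectories, and reaches longer times by doubling. We use instead that the
dimension indicator meets the integers at equally spaced times, whether the
jumps succeed or fail. When a trajectory is continued at both ends to the
adjacent interfaces, its kernel becomes a palindromic product of two reversible
kernels. This gives one formula for the joint law of the two endpoints, valid
for every evolution time, and detailed balance is the symmetry of this formula.
\end{abstract}

\section{Introduction}\label{sec:intro}

Equilibrium averages in statistical physics and posterior averages in statistics
are usually estimated by Markov chain Monte Carlo methods \cite{frenkel}, and
the usual way to certify such a method is to check detailed balance. For the
Hamiltonian Monte Carlo (HMC) \cite{duane,neal}, the check is immediate: the
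Hamiltonian flow followed by a flip of the momentum is an involution that
preserves the Gibbs measure. Discrete variables can be included by embedding
them in a continuum and letting the trajectory refract or reflect at the
resulting discontinuities \cite{pakman}. The discontinuous HMC (DHMC) of
\cite{nishimura} does this with a Laplace momentum.

We are interested in targets whose dimension is itself random, such as the grand
canonical ensemble or the posteriors treated by reversible jump methods
\cite{green}. Li, Luo and Luo \cite{llluo} extended the DHMC to such targets by
drawing the missing coordinates at random whenever the dimension is to increase.
The evolution is then no longer a map, so the argument for HMC does not apply
directly. Their main result \cite[Theorem 3.1]{llluo} is that detailed balance
holds nevertheless. Its proof restricts first to short times and separates the
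trajectories that meet no interface, are reflected, or cross. In each case the
forward and backward kernels are compared, in the last two as products of Dirac
masses transported by the flow. The Chapman--Kolmogorov equation then removes the
restriction on the time, and the momenta are integrated out. More recently, Li,
Liu and Luo \cite{llliu} verified the invariant measure of a Langevin version of
this dynamics through its forward equation.

The closest method in fixed dimension is the mixed HMC of Zhou \cite{zhou20}.
There the auxiliary position is viewed as a clock, and it is observed that with
a Laplace momentum all hitting times are known in advance. Detailed balance is
obtained by decomposing the kernel into countably many ``probabilistic paths''
and reversing each of them; see also \cite{zhou22}, where the schedule of updates
is reversed together with the path.

In this paper, we prove \cite[Theorem 3.1]{llluo} under the same assumptions
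from the single formula \eqref{eq:main}. The idea is to continue the first and
the last piece of a trajectory to complete flights between interfaces. A
trajectory with $k\ge 0$ hits is then described by the palindrome
$ACA\cdots CA$, where $A$ is a flight and $C$ is an interface step, each combined
with a flip of the momenta. All evolution times and all patterns of crossings
and reflections are treated at once. The flow never enters the computation at
the interface, and the rejection probability is never evaluated.

The ingredients are known separately. The clock is that of \cite{zhou20}, and
describing a state by its last section point and the time elapsed since then is
the classical flow under a function \cite{ambrose}. Composing with a momentum
flip to obtain reversible kernels is discussed in \cite{andrieu}, and the
reversibility of palindromic products is standard \cite{geyer}. The balance of
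insertions and deletions in Lemma \ref{lmm:rev} is a computation of the type in
\cite{green}, and the density identity behind it appears in
\cite[Appendix A]{llluo} and \cite[(3.18)]{llliu}. Our contribution is their
combination in \eqref{eq:main}. Apart from the classical properties of
Hamiltonian flows, no result from the literature is used.

The rest of the paper has three parts. Section \ref{sec:review} recalls the
algorithm, section \ref{sec:proof} proves the theorem, and section
\ref{sec:discussion} comments on the assumptions.

\section{A Brief Review of the Generalized DHMC}\label{sec:review}

In this section, we recall the ideal (time-continuous) algorithm of
\cite{llluo} and fix the notation.

\subsection{The extended distribution}

The target is $\pi(\bfq,N)\propto e^{-\beta\cU_N(\bfq)}$, where
$N=0,1,2,\dots$ and $\bfq\in V_{d_N}\subset\R^{d_N}$, with $d_N$ strictly
increasing. Attaching an indicator $n$, uniform on the cell $[N,N+1)$, gives the
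distribution $\hat\pi$ of $\varphi=(\bfq,n)$. Given $\varphi$, the momentum
$\bfp\sim\mathcal N(0,\frac m\beta I_{d_N})$ and the momentum $p_n$, with density
proportional to $e^{-\beta|p_n|/m_n}$, are independent. The joint law is called
$\bar\pi$.

Let $x=(\bfq,\bfp)$, and let $\rho_N(x)$ be $\pi(\bfq,N)$ times the Gaussian
density of $\bfp$, extended by zero for $\bfq\notin V_{d_N}$. We record $p_n$ by
its direction $\sigma=\pm1$ and its kinetic energy $r=|p_n|/m_n$. A full state is
then a pair $\xi=(z,n)$ with $z=(N,x,\sigma,r)$. Under $\bar\pi$, the variable
$n-N$ is uniform on $(0,1)$ and independent of $z$, and $z$ has the law
\begin{equation}\label{eq:nu}
\nu(\dd z)=\tfrac{\beta}{2}\,\rho_N(x)\,e^{-\beta r}\,\dd x\,\dd r,
\qquad r\ge0,
\end{equation}
with counting measure in $N$ and $\sigma$. Let $R$ flip both $\bfp$ and $\sigma$,
leaving all other variables unchanged. It preserves $\nu$.

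\subsection{The ideal dynamics}

Inside a cell, $n$ moves with velocity $\sigma/m_n$, the variables $N,\sigma,r$
are constant, and $x$ follows the flow $F_t$ of the Hamiltonian
$\cU_N(\bfq)+|\bfp|^2/(2m)$. We let $F_t$ act on $z$ through $x$. As in
\cite[Appendix A]{llluo}, this flow is taken to exist for all $t$ and to have
the classical properties: it preserves volume and energy, and is time
reversible. Thus
\begin{equation}\label{eq:flow}
F_t\ \text{preserves}\ \nu,\qquad F_t\circ R=R\circ F_{-t}.
\end{equation}
Changing the unit of time does not affect \eqref{eq:flow}, so we set $m_n=1$.

New coordinates $y=(\bfq_{\rm new},\bfp_{\rm new})$ are proposed from a
probability density $g_N(y\mid x)$, denoted by $\pi_{N,N+1}$ in \cite{llluo}.
The algorithm requires this density to be even in the momenta:
\begin{equation}\label{eq:even}
g_N(\bfq_{\rm new},\bfp_{\rm new}\mid\bfq,\bfp)
=g_N(\bfq_{\rm new},-\bfp_{\rm new}\mid\bfq,-\bfp).
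\end{equation}
Write $(x,y)$ for the enlarged position and momentum. The free energy barrier
\cite[(3.9)]{llluo} is
\begin{equation}\label{eq:barrier}
\delta_N(x,y)=\frac1\beta\log\frac{\rho_N(x)\,g_N(y\mid x)}{\rho_{N+1}(x,y)} .
\end{equation}
When $n$ reaches the end of its cell, the following rule is applied.
\begin{enumerate}
\item[(a)] \emph{Insertion.} From $(N,x,+1,r)$, draw $y\sim g_N(\cdot\mid x)$.
Move to $(N+1,(x,y),+1,r-\delta_N(x,y))$ if the last entry is nonnegative.
\item[(b)] \emph{Deletion.} From $(N+1,(x,y),-1,r')$, move to
$(N,x,-1,r'+\delta_N(x,y))$ if the last entry is nonnegative.
\item[(c)] \emph{Reflection.} If the move is refused, or if $n=0$, flip $\sigma$
and keep the other variables.
\end{enumerate}
A move with an infinite barrier is refused. This covers an insertion with
$\rho_{N+1}=0$ and a deletion with $\rho_Ng_N=0$. We denote by $J(z,\dd z')$ the
Markov kernel defined by (a)--(c).

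One iteration of the algorithm draws the momenta given $\varphi$, runs this
dynamics $(\xi_t)$ for a time $T$, and keeps the $(\bfq,n)$ components of
$\xi_T$. Its kernel is $\Gamma_T(\varphi\to\dd\varphi')$. The sampler of
\cite{llluo} draws $T\sim\mathrm{UNIF}[T_{\min},T_{\max}]$ independently at each
iteration.

\section{Detailed Balance of the Generalized DHMC}\label{sec:proof}

In this section, we introduce two reversible kernels and express the dynamics
through them.

\subsection{Two reversible kernels}

For bounded measurable functions of $z$, let
$\langle f,h\rangle=\int fh\,\dd\nu$. A Markov kernel $P$ is \emph{reversible} if
the measure $\nu(\dd z)P(z,\dd z')$ is symmetric, that is, if
$\langle f,Ph\rangle=\langle Pf,h\rangle$ for all $f,h$. We regard maps as
deterministic kernels, and the product $PQ$ means first $P$, then $Q$. Define
\[
A=R\circ F_1\quad\text{(fly across the cell, then flip)},\qquad
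C(z,\cdot)=J(Rz,\cdot)\quad\text{(flip, then apply the rule)}.
\]

\begin{lemma}\label{lmm:rev}
Under \eqref{eq:even}, the kernels $A$ and $C$ are reversible.
\end{lemma}

The verification involves a single interface and is given in Appendix
\ref{app:proof}. Moving the factors across the inner product one at a time, we
see that the palindrome
\begin{equation}\label{eq:palindrome}
W_k=(AC)^kA=A(CA)^k
\end{equation}
is reversible for every $k\ge0$.

\subsection{Detailed balance for any evolution time}

\begin{theorem}[{\cite[Theorem 3.1]{llluo}}]\label{thm:main}
Under \eqref{eq:even}, for every $T>0$,
\begin{equation}\label{eq:db}
\hat\pi(\dd\varphi)\,\Gamma_T(\varphi\to\dd\varphi')
=\hat\pi(\dd\varphi')\,\Gamma_T(\varphi'\to\dd\varphi).
\end{equation}
The same holds when $T$ is drawn independently of the state from any law on
$(0,\infty)$, in particular from $\mathrm{UNIF}[T_{\min},T_{\max}]$.
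\end{theorem}

\begin{proof}
\noindent\textbf{Step 1}: We describe a state by the flight on which it lies.
For $a\in[0,1]$, let
\[
X_a(z)=\Big(F_az,\ N+\tfrac12+\sigma\big(a-\tfrac12\big)\Big)
\]
be the full state at time $a$ after entering the cell in the state
$z=(N,x,\sigma,r)$. The flight from $Az$ is the flight from $z$ run backward.
Indeed, $F_b\circ A=R\circ F_{1-b}$ by \eqref{eq:flow}, and $A$ flips $\sigma$, so
\begin{equation}\label{eq:backward}
X_b(Az)=RX_{1-b}(z).
\end{equation}
Take $z_0\sim\nu$ and $a\sim\mathrm{UNIF}(0,1)$ independent. For each value of
$a$ we have $F_az_0\sim\nu$, and both $a$ and $1-a$ are uniform. Hence
$\xi_0:=X_a(z_0)$ has law $\bar\pi$. We start the dynamics from $\xi_0$.

\medskip
\noindent\textbf{Step 2}: We compute the joint law of the endpoints. After a
crossing as well as after a reflection, $n$ has a whole cell to traverse at unit
speed. The hits therefore occur at the times $1-a,2-a,\dots$. There are
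$k=\lfloor a+T\rfloor$ of them up to time $T$, and the time $b\in(0,1]$ then
remaining until the next one satisfies
\begin{equation}\label{eq:clock}
a+T+b=k+1 .
\end{equation}
Let $z_j$ be the value of $z$ just after the $j$th hit. Given the past,
$z_{j+1}$ has law $J(F_1z_j,\cdot)=C(Az_j,\cdot)$. Hence, given $(a,z_0)$, the
point $Az_k$ has law $W_k(z_0,\cdot)$. Moreover, $\xi_T=X_{1-b}(z_k)$, so
$R\xi_T=X_b(Az_k)$ by \eqref{eq:backward}. For bounded measurable $f$ and $h$,
this gives
\begin{equation}\label{eq:main}
\boxed{\ \E\big[f(\xi_0)\,h(R\xi_T)\big]
=\int_0^1\big\langle f\circ X_a,\ W_k(h\circ X_b)\big\rangle\,\dd a\ }
\end{equation}
where $k$ and $b$ are the functions of $a$ defined above.

\medskip
\noindent\textbf{Step 3}: We read off the symmetry. By \eqref{eq:clock}, the map
$a\mapsto b$ is the reflection $a\mapsto-T-a$ of the circle
$\R/\mathbb Z\cong(0,1]$. It preserves Lebesgue measure, exchanges $a$ and $b$,
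and leaves $k=a+b+T-1$ unchanged. Since $W_k$ is reversible, this change of
variable shows that \eqref{eq:main} is symmetric in $f$ and $h$. If $f$ and $h$
depend only on $(\bfq,n)$, then $h\circ R=h$, and the symmetry is \eqref{eq:db}.
Averaging \eqref{eq:db} over $T$ gives the last assertion.
\end{proof}

\begin{remark}
For general $f$ and $h$, the symmetry of \eqref{eq:main} says that
$(\xi_0,\xi_T)$ and $(R\xi_T,R\xi_0)$ have the same law. This is the phase space
balance of \cite[Lemma 3.1]{llluo}, obtained here for all $T$ at once.
\end{remark}

\begin{remark}
The conventions at $p_n=0$ and at integer values of $n$ play no role.
Reversible kernels preserve $\nu$, so every $z_j$ has law $\nu$, and almost
surely $r>0$ throughout. The indicator is an integer at time $0$ or $T$ for only
finitely many values of $a$.
\end{remark}

\section{Discussion of the Assumptions}\label{sec:discussion}

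The proof uses the flow only through \eqref{eq:flow}, and it needs no
smoothness or positivity of the proposal densities. It does use that all flights
have the same duration, which is a feature of the Laplace momentum. Like
\cite[Theorem 3.1]{llluo}, it concerns the ideal algorithm and makes no claim
about the discretized or random batch versions.

The evenness \eqref{eq:even} is imposed in \cite{llluo} as part of the algorithm,
and it cannot be dropped. Take $d_N=N$, $V_{d_N}=\R^N$, $m=1$, $T=1/2$ and
$\cU_N(\bfq)=|\bfq|^2/2+c_N$, with constants $c_N$ that make $\pi$ normalizable.
Let $g_0$ be positive exactly on the quadrant $\{q>0,\ p>0\}$. At most one hit
occurs in an iteration. A transition from $N=0$ to $N=1$ ends at a position
$q\cos t+p\sin t>0$ with $0\le t\le1/2$, so there is no flux from $\{N=0\}$ to
$\{N=1,\ q<0\}$. Conversely, start from $q<0$, $n\in(1,3/2)$ and $\sigma=-1$. If
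$p$ is large, then $(q,p)$ lies in the quadrant when $n$ reaches $1$, and the
deletion is accepted if $r$ is large. The opposite flux is therefore positive,
and \eqref{eq:db} fails.

\appendix

\section{Proof of Lemma \ref{lmm:rev}}\label{app:proof}

An involution that preserves $\nu$ is reversible. By \eqref{eq:flow}, this applies
to $A$. It also applies to the map $S$ that flips only $\bfp$.

Write $C=SM$, where $M$ flips $\sigma$ and then applies $J$. The kernels $S$ and
$M$ commute, because $\rho_N$ and $g_N$, and hence $\delta_N$, are even in the
momenta. It therefore suffices to show that $M$ is reversible.

A reflection undoes the flip of $\sigma$, so under $M$ it contributes only to the
diagonal $z'=z$, which is symmetric. The accepted moves of $M$ join the pairs
\[
z_-=(N,x,-1,r),\qquad z_+=(N+1,(x,y),+1,r'),\qquad
r'=r-\delta_N(x,y),\quad r,r'\ge0 ,
\]
where the last condition is the acceptance test in either direction. Under
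$\nu(\dd z)M(z,\dd z')$, the insertions $z_-\to z_+$ and the deletions
$z_+\to z_-$ have the respective weights
\[
\tfrac\beta2\,\rho_N(x)\,g_N(y\mid x)\,e^{-\beta r}\,\dd x\,\dd y\,\dd r
\qquad\text{and}\qquad
\tfrac\beta2\,\rho_{N+1}(x,y)\,e^{-\beta r'}\,\dd x\,\dd y\,\dd r' .
\]
Both are carried by the set where $\rho_Ng_N>0$ and $\rho_{N+1}>0$, since moves
with an infinite barrier are refused. On this set the two densities are equal
by \eqref{eq:barrier}, and $\dd r'=\dd r$ for fixed $(x,y)$. The two weights
therefore coincide, and $M$ is reversible. \qed

\end{document}
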